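# The price of full symmetry in kernel quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel quadrature weights are cheap to compute when the nodes form a union of fully symmetric sets. We determine how much accuracy this restriction costs for the standard Gaussian measure on $\mathbb R^d$ and for Matérn, rational quadratic and similar kernels with length-scale proportional to $\sqrt d$. If the number $n$ of nodes grows faster than every power of $d$ but subexponentially, the smallest worst-case error of a fully symmetric rule is $n^{-1/4+o(1)}$, whereas that of an unrestricted rule is $n^{-1/2+o(1)}$. Full symmetry thus squares the number of nodes. The lower bounds allow arbitrary real weights, but do not cover the Gaussian kernel. The symmetric rate is attained on explicit node sets that do not depend on the kernel and whose exact weights need $n^{1+o(1)}$ kernel evaluations. We also prove that, in every dimension $d\ge2$, any $n$-point rule can be replaced by a fully symmetric rule with at most $(dn)^C$ nodes, where $C$ is absolute. The new rule is at least as accurate for all scale mixtures of Gaussian kernels and all spherically symmetric probability measures at once.

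## 1. Introduction

Let $\mu$ be a probability measure on $\mathbb R^d$. A quadrature rule approximates the integral $\mu(f)=\int f\,d\mu$ by
$$Q(f)=\sum_{i=1}^n w_if(x_i),$$
with nodes $x_i\in\mathbb R^d$ and weights $w_i\in\mathbb R$. In *kernel quadrature* the weights minimise the worst-case error in the reproducing kernel Hilbert space of a kernel $k$. Finding them ordinarily means solving $n$ linear equations.

Karvonen and Särkkä [8] showed that $J$ equations suffice if $k$ and $\mu$ are invariant under permutations and sign changes of the coordinates and the nodes form $J$ orbits of these maps. Such orbits are called *fully symmetric sets*. The method, developed further in [9], made exact kernel quadrature feasible with millions of nodes and in hundreds of dimensions. Its effect on accuracy was left open. The error bound for random fully symmetric sets in [8] involves the factor $2^dd!$, which its authors expected could be reduced, and they point out that a comparison with non-symmetric rules is missing [8, Sections 4.4 and 6].

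Earlier results suggest that symmetry is almost free. In a fixed dimension, symmetrising a node set multiplies its size by at most a constant. Even the restriction to sparse grids costs only logarithmic factors in spaces of mixed smoothness [3]. In high dimensions, fully symmetric rules of a fixed polynomial degree $2q+1$ exist with $O(d^q)$ nodes, and no rule does better in order [2, 7, 12]. High-dimensional lower bounds such as those in [6] apply to all rules alike, so they do not separate symmetric rules from the others.

In this article we show that symmetry has a definite price. Take the standard Gaussian measure and a Matérn kernel, or another kernel satisfying Assumption 2.1, with length-scale proportional to $\sqrt d$. Let $e_n$ and $e_n^{\rm FS}$ be the smallest worst-case errors of unrestricted and of fully symmetric rules with at most $n$ nodes. Our main result, Theorem 3.1, gives the following as $d\to\infty$.

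- If $\log n/\log d\to\infty$ and $\log n=o(d)$, then
$$e_n=n^{-1/2+o(1)}\qquad\text{and}\qquad e_n^{\rm FS}=n^{-1/4+o(1)}.$$
- Polynomial budgets give a staircase. If $n=d^{\kappa+o(1)}$ and $2m-1<\kappa<2m+1$ for an integer $m\ge1$, then $e_n^{\rm FS}=d^{-m/2+o(1)}$.
- These symmetric rates are attained on explicit node sets consisting of $n^{o(1)}$ fully symmetric sets.

A second result, Theorem 4.4, holds for all $n$ and all $d\ge2$. For every scale mixture of Gaussian kernels, every length-scale and every spherically symmetric measure, the price is at most polynomial in $n$ and $d$. For these problems the factor $2^dd!$ can therefore be avoided.

The exponent has a simple origin. A small fully symmetric set consists of points with few non-zero coordinates. The elementary symmetric polynomial of degree $2m+1$ in $x_1^2,\dots,x_d^2$ vanishes at points with at most $2m$ such coordinates. Up to radial factors, which are cheap for these kernels, it is a sum of functions of only $m$ variables. Conversely, merging coordinates in pairs shows that a function of fewer than $m$ variables can be integrated over the sphere using points with at most $2m-1$ non-zero coordinates.

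Several ingredients are borrowed. Testing symmetric rules on products $x_1^2\cdots x_q^2$ is classical [11]. Lemma 2.2 is the inequality of Welch and Sidel'nikov [14, 17] with signed weights, and it is used here in the spirit of [6, 16]. Our construction uses Butzer's extrapolation of Bernstein polynomials [1] and a sparse subset of nodes like those of Genz [4]. The merging identity is an anchored decomposition [10] over pairs of coordinates, related to the null designs of [5].

## 2. Kernel quadrature

We first fix notation and collect standard facts. Throughout, $d\ge2$, and for $x\in\mathbb R^d$ we write
$$u=(x_1^2,\dots,x_d^2),\qquad v=\|x\|^2 .$$
The positive constants $c$ and $C$ may change from line to line. They are absolute in Section 4. In Sections 3 and 5 they depend only on the constant $B$ of Assumption 2.1.

### 2.1. Worst-case error and fully symmetric sets

We identify a rule with the signed measure $\sum_iw_i\delta_{x_i}$. For a finite signed measure $\eta$, put $\|\eta\|_k^2=\iint k\,d\eta\,d\eta$. The worst-case error of $Q$ over the unit ball of the Hilbert space of $k$ is $e(Q)=\|\mu-Q\|_k$. With the kernel mean $k_\mu(x)=\int k(x,x')\,d\mu(x')$,
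$$e(Q)^2=\|Q\|_k^2-2Q(k_\mu)+\|\mu\|_k^2. \tag{2.1}$$
The kernel quadrature rule $Q_k$ minimises this over the weights. Its error is the posterior standard deviation of Bayesian quadrature.

A rule or signed measure is *fully symmetric* if it is invariant under permutations and sign changes of the coordinates. For the kernels and measures below, $Q_k$ is fully symmetric whenever its node set is a union of fully symmetric sets [8, Theorem 3.6], [9, Theorem 1]. We let $e_n$ and $e_n^{\rm FS}$ be the infima of $e(Q)$ over all rules and over all fully symmetric rules with at most $n$ nodes in $\mathbb R^d$.

Call a point *$s$-sparse* if it has at most $s$ non-zero coordinates. The orbit of a point with exactly $t$ non-zero coordinates has at least $2^t\binom dt$ elements. Hence all nodes of a fully symmetric rule with at most $n$ nodes are $s$-sparse if
$$s+1\le d/2\qquad\text{and}\qquad n<\min\Big\{\binom d{s+1},\,2^{d/2}\Big\}. \tag{2.2}$$

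### 2.2. Isotropic kernels

A *mixture kernel* is a kernel of the form
$$k(x,x')=\int_0^\infty \mathrm e^{-\tau\|x-x'\|^2}\,d\pi(\tau),$$
where $\pi$ is a probability measure on $(0,\infty)$. Up to scaling and an additive constant, these are all the continuous isotropic kernels that are positive-definite in every dimension [13]. Writing $\|\cdot\|_\tau$ for the norm given by $\mathrm e^{-\tau\|x-x'\|^2}$, we have
$$\|\eta\|_k^2=\int\|\eta\|_\tau^2\,d\pi(\tau).$$
Since $k(x,x)=1$, plain Monte Carlo has mean squared worst-case error at most $1/n$. Thus
$$e_n\le n^{-1/2}. \tag{2.3}$$

Only the lower bounds need the following condition.

**Assumption 2.1.** The kernel is a mixture kernel, and there is $B>0$ such that $d\pi(\tau)\ge \mathrm e^{-B\tau}d\tau$ on $[1,\infty)$.

This holds for Matérn kernels, where $\pi$ is an inverse gamma law, and for rational quadratic and inverse multiquadric kernels, where $\pi$ is a gamma law. Any fixed smoothness and length-scale are allowed. It fails for the Gaussian kernel, where $\pi$ is a point mass.

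Our main measures are $\gamma=\mathcal N(0,I/d)$ and the uniform probability measure $\sigma$ on the unit sphere. A fixed kernel with $\gamma$ is the same problem as the standard Gaussian measure with length-scale proportional to $\sqrt d$. Under this scaling the correlation between two typical points stays away from both $0$ and $1$.

### 2.3. Measures on the sphere

For a signed measure $\nu$ on the unit sphere, let $I_j(\nu)=\iint(x\cdot x')^{2j}\,d\nu\,d\nu$. If $\nu$ is fully symmetric, its odd moments vanish, and
$$I_j(\nu)=\sum_{|\alpha|=j}\frac{(2j)!}{(2\alpha)!}\,\nu(u^\alpha)^2,\qquad I_j(\nu)\le I_D(|\nu|)\quad\text{for }j\ge D. \tag{2.4}$$
For the uniform measure,
$$\sigma(u^\alpha)=\frac{\prod_i(2\alpha_i-1)!!}{d(d+2)\cdots(d+2|\alpha|-2)},\qquad \sigma_j:=I_j(\sigma)=\prod_{i=0}^{j-1}\frac{2i+1}{2i+d}\le\Big(\frac jd\Big)^j. \tag{2.5}$$
The sequence $\sigma_j$ is decreasing.

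For a finite signed measure $R$ on $[0,\infty)$, let $R\otimes\nu$ be the image of the product measure under $(v,x)\mapsto\sqrt v\,x$. Put
$$\psi_j(y)=\frac{(2y)^j\mathrm e^{-y}}{\sqrt{(2j)!}},$$
so that $\sum_j\psi_j(y)^2\le1$ for $y\ge0$. Expanding $\mathrm e^{2\tau x\cdot x'}$ gives, for fully symmetric $\nu$,
$$\|R\otimes\nu\|_\tau^2=\sum_{j\ge0}I_j(\nu)\,R\big(\psi_j(\tau\,\cdot)\big)^2. \tag{2.6}$$

**Lemma 2.2.** For unit vectors $\theta_1,\dots,\theta_n$, real numbers $c_1,\dots,c_n$ and $j\ge0$,
$$\sum_{i,l}c_ic_l(\theta_i\cdot\theta_l)^{2j}\ge\max\{1/n,\sigma_j\}\Big(\sum_ic_i\Big)^2 .$$

*Proof.* The symmetric matrix $\sum_ic_i\theta_i^{\otimes j}(\theta_i^{\otimes j})^{\mathsf T}$ has rank at most $n$ and trace $s=\sum_ic_i$. Its squared Frobenius norm is the left-hand side. Cauchy–Schwarz applied to its eigenvalues gives the bound with $1/n$. The bound with $\sigma_j$ follows by expanding $I_j(\sum_ic_i\delta_{\theta_i}-s\sigma)\ge0$. ∎

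## 3. Accuracy of fully symmetric kernel quadrature

Here we state the main result and establish the lower bounds behind it. The proof is completed in Section 4.4.

### 3.1. The main theorem

**Theorem 3.1.** Let $\mu=\gamma$ or $\mu=\sigma$, and let $k$ satisfy Assumption 2.1 with $B$ independent of $d$. Let $d\to\infty$ and $n=n(d)\to\infty$ with $\log n=o(d)$. Then $e_n=n^{-1/2+o(1)}$. Moreover:

(i) If $\log n/\log d\to\infty$, then $e_n^{\rm FS}=n^{-1/4+o(1)}$.

(ii) If $\log n/\log d\to\kappa\in(2m-1,2m+1)$ for an integer $m\ge1$, then $e_n^{\rm FS}=d^{-m/2+o(1)}$.

### 3.2. Test functions

For an integer $q\ge1$ and a polynomial $P=\sum_\beta c_\beta x^\beta$, define
$$g_q(v)=\Big(\int_1^2\mathrm e^{-\tau v}\,d\tau\Big)^{q+1},\qquad |P|_q^2=\sum_\beta\frac{c_\beta^2\,\beta!}{(2q)^{|\beta|}} .$$
Note that $\mathrm e^{-2(q+1)v}\le g_q(v)\le1$. The next lemma shows that the cost of a power of $v$ does not grow with the dimension.

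**Lemma 3.2.** Suppose that Assumption 2.1 holds. Let $f(x)=g_q(v)\sum_{a=0}^qv^aP_a(x)$, where the $P_a$ are polynomials. Then every finite signed measure $\eta$ satisfies
$$|\eta(f)|\le C^q\,\|\eta\|_k\sum_{a=0}^q|P_a|_q .$$

*Proof.* The Taylor expansion of the Gaussian kernel gives
$$\|\eta\|_\tau^2=\sum_\beta\frac{(2\tau)^{|\beta|}}{\beta!}\,\eta(x^\beta \mathrm e^{-\tau v})^2 .$$
By Cauchy–Schwarz, $|\eta(P\mathrm e^{-\tau v})|\le|P|_q\|\eta\|_\tau$ whenever $\tau\ge q$.

For $0\le a\le q$, consider the convolution
$$h_a=(\delta_1-\delta_2)^{*a}*\mathbf 1_{[1,2]}^{*(q+1-a)}.$$
It is a function supported in $[q+1,2q+2]$ and bounded by $2^a$. Since $\mathrm e^{-v}-\mathrm e^{-2v}=v\int_1^2\mathrm e^{-\tau v}d\tau$, its Laplace transform is $v^ag_q(v)$. Therefore
$$|\eta(f)|=\Big|\sum_a\int h_a(\tau)\,\eta(P_a\mathrm e^{-\tau v})\,d\tau\Big|\le2^q\sum_a|P_a|_q\int_{q+1}^{2q+2}\|\eta\|_\tau\,d\tau .$$
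By Cauchy–Schwarz and Assumption 2.1, the last integral is at most $\sqrt{q+1}\,\mathrm e^{B(q+1)}\|\eta\|_k$. ∎

### 3.3. Sparse nodes

**Theorem 3.3.** Suppose that Assumption 2.1 holds. Let $\mu$ be $\gamma$, $\sigma$, or the uniform probability measure on $[-\sqrt{3/d},\sqrt{3/d}]^d$. Let $m\ge1$ and $2m+1\le d$. Every rule with $2m$-sparse nodes, whatever their number and weights, satisfies
$$e(Q)^2\ge c^m\binom dm^{-1}.$$

*Proof.* Let $q=2m+1$ and
$$E(x)=\sum_{|S|=q}\prod_{i\in S}u_i,\qquad f=g_q(v)E(x),$$
where $S$ runs over subsets of $\{1,\dots,d\}$. Then $f$ vanishes at every node.

Write $(1+y)\mathrm e^{-y}=\sum_lb_ly^l$, so that $b_l=(-1)^l(1-l)/l!$. Comparing coefficients of $z^q$ in
$$\prod_i(1+zu_i)=\mathrm e^{zv}\prod_i(1+zu_i)\mathrm e^{-zu_i}$$
gives
$$E=\sum_{a=0}^q\frac{v^a}{a!}\,G_{q-a},\qquad G_j=\sum_{|\alpha|=j}b_{\alpha_1}\cdots b_{\alpha_d}\,u^\alpha .$$

Because $b_1=0$, each monomial that occurs in $G_j$ with $j\le2m+1$ involves at most $m$ variables. The number of these monomials is thus at most $\binom dm\binom{j+m-1}{m-1}\le8^m\binom dm$. Also $b_l^2(2l)!=(l-1)^2\binom{2l}l\le16^l$. Hence
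$$|G_j|_q^2\le8^m\binom dm\Big(\frac2q\Big)^{2j}.$$
Since $a!\,q^{q-a}\ge q!$, Lemma 3.2 with $\eta=\mu-Q$ yields
$$\mu(f)\le\frac{C^m}{q!}\binom dm^{1/2}e(Q). \tag{3.1}$$

It remains to bound $\mu(f)$ from below. Put $t=2(q+1)$. For the two product measures, $\mu(u_i)=1/d$ and $\mu(u_i^2)\le3/d^2$. Jensen's inequality gives $\mu(\mathrm e^{-tu_i})\ge \mathrm e^{-t/d}$ and $\mu(u_i\mathrm e^{-tu_i})\ge d^{-1}\mathrm e^{-3t/d}$, so that
$$\mu(f)\ge\binom dqd^{-q}\mathrm e^{-3t}.$$
For the sphere, (2.5) gives $\mu(f)\ge\binom dq(3d)^{-q}\mathrm e^{-t}$. As $\binom dqd^{-q}\ge q^{-q}\ge \mathrm e^{-q}/q!$, we obtain $\mu(f)\ge c^m/q!$ in all three cases. Comparison with (3.1) proves the claim. ∎

### 3.4. Arbitrary nodes

**Proposition 3.4.** Suppose that Assumption 2.1 holds and that $\mu=\gamma$ or $\mu=\sigma$. If $j\ge1$ and $4n\sigma_j\le1$, then $e_n^2\ge c^j/n$.

*Proof.* Write the nodes of a rule $Q$ as $x_i=\|x_i\|\theta_i$ with unit vectors $\theta_i$. By Lemma 2.2, the functional $\sum_ic_i\theta_i^{\otimes2j}\mapsto\sum_ic_i$ is well defined and has norm at most $\sqrt n$. It is represented by a symmetric tensor $A$ with $\|A\|^2\le n$. The homogeneous polynomial $P(x)=\langle A,x^{\otimes2j}\rangle$ satisfies
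$$P(\theta_i)=1,\qquad |P|_j^2=\frac{(2j)!}{(2j)^{2j}}\|A\|^2\le n,\qquad \sigma(P)^2\le n\sigma_j\le\frac14 .$$

Thus $f=g_j(v)(v^j-P(x))$ vanishes at the nodes. By spherical symmetry,
$$\mu(f)=(1-\sigma(P))\,\mu\big(v^jg_j(v)\big)\ge c^j,$$
because $\mu(1/2\le v\le2)$ is bounded below uniformly in $d$. Lemma 3.2 gives $\mu(f)\le C^j(1+\sqrt n)\,e(Q)$. ∎

## 4. Selection of the fully symmetric sets

We now construct rules that match Theorem 3.3. The main step is a sparse rule on the sphere for which all the quantities $I_j$ with $j\ge m$ are small simultaneously.

### 4.1. Merging coordinates

Let $\mathcal A_N=\{a\in\mathbb N_0^d:|a|=N\}$.

**Lemma 4.1.** Let $m\ge1$, $N\ge2m$ and $a\in\mathcal A_N$. There is a signed measure $\eta_a$ on the $(2m-1)$-sparse elements of $\mathcal A_N$ such that $\eta_a(f)=f(a)$ for every function $f$ that depends on fewer than $m$ coordinates. Its total variation is at most $\exp(Cm\log^2(N/m))$.

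*Proof.* If $a$ has $t$ non-zero coordinates, call $t-(2m-1)$ its *excess*. If the excess is not positive, take $\eta_a=\delta_a$.

Otherwise, form $p=\lfloor t/2\rfloor\ge m$ disjoint pairs of non-zero coordinates. To *merge* a pair is to replace its values $(y,y')$ by $(y+y',0)$. For a set $T$ of pairs, let $a^T\in\mathcal A_N$ be obtained by merging all pairs outside $T$.

If $f$ depends on fewer than $m$ coordinates, then $f(a^T)$ depends on the membership in $T$ of fewer than $m$ pairs. Hence $\sum_{T\subset S}(-1)^{|S\setminus T|}f(a^T)$ vanishes for every set $S$ of at least $m$ pairs. By Möbius inversion,
$$f(a)=\sum_{|S|<m}\ \sum_{T\subset S}(-1)^{|S\setminus T|}f(a^T). \tag{4.1}$$
Each $a^T$ here has at most $\lceil t/2\rceil+m-1$ non-zero coordinates. Its excess is therefore at most half that of $a$. We define $\eta_a$ by applying (4.1) recursively.

Let $W(x)$ be the largest total variation obtained for points of excess at most $x$. Then $W(x)=1$ for $0\le x<1$. We use the inequality $\sum_{i\le x}\binom Mi\le(\mathrm eM/x)^x$, valid for real $0<x\le M$. It shows that (4.1) has at most $(2\mathrm eN/m)^m$ terms, so
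$$W(N)\le(2\mathrm eN/m)^{m\lceil\log_2(N/2m)\rceil}\,W(2m).$$

It remains to prove $W(2m)\le C^m$. Suppose that the excess is at most $x_l=2m2^{-l}$, where $l\ge0$. Then $p\le2m$, and (4.1) has at most $3^{2m}$ terms. A term has positive excess only if fewer than $x_l$ pairs are merged. The number of such terms is at most $\sum_{i\le x_l}2^i\binom{2m}i\le(\mathrm e2^{l+1})^{x_l}$. Hence
$$W(x_l)\le9^m+(\mathrm e2^{l+1})^{x_l}\,W(x_{l+1}).$$
The recursion ends after at most $2+\log_2m$ steps, and $\prod_{l\ge0}(\mathrm e2^{l+1})^{x_l}\le C^m$. This gives $W(2m)\le C^m$. ∎

### 4.2. A rule on the sphere

Given an integer $m$ with $1\le m<d$, set
$$L=\log(d/m),\qquad K=\lceil\exp(L^{1/3})\rceil,\qquad D=\lceil mL^{2/3}\rceil .$$
Let $\Theta_m$ be the set of unit vectors
$$\Big(\pm\sqrt{a_1/|a|},\ \dots,\ \pm\sqrt{a_d/|a|}\Big),$$
where $a\in\mathbb N_0^d$ is $(2m-1)$-sparse and $1\le|a|\le2KD$.

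Suppose that $L\ge1$. A given set of $2m-1$ coordinates supports at most $\binom{2KD+2m-1}{2m-1}\le\exp(CmL^{1/3})$ of these vectors $a$. So $\Theta_m$ is a union of at most $\exp(CmL^{1/3})$ fully symmetric sets, and
$$\#\Theta_m\le(d/m)^{2m-1}\exp(CmL^{1/3}). \tag{4.2}$$

**Proposition 4.2.** There is an absolute constant $L_0\ge1$ such that, if $L\ge L_0$, some fully symmetric rule $\nu$ with nodes in $\Theta_m$ and total weight one satisfies
$$I_j(\nu)=\sigma_j\quad(j<m),\qquad I_j(\nu)\le(m/d)^m\exp(CmL^{2/3})\quad(j\ge m).$$

*Proof.* Choose $L_0$ so that $L\ge L_0$ implies $K\ge512\mathrm e^3$ and $16K^2D\le d$.

*Step 1: a rule of high degree.* Draw $y$ from $\sigma$, and then draw $a\in\mathcal A_N$ from the multinomial distribution with probabilities $y_1^2,\dots,y_d^2$. Let $\omega_N$ be the law of $(\pm\sqrt{a_i/N})_{i\le d}$ with independent uniform signs. The multinomial moment formula gives
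$$\omega_N(u^\alpha)=N^{-|\alpha|}\sum_{\beta\le\alpha}N(N-1)\cdots(N-|\beta|+1)\,\sigma(u^\beta)\prod_iS(\alpha_i,\beta_i), \tag{4.3}$$
where $S(\cdot,\cdot)$ denotes the Stirling numbers of the second kind. This is a polynomial in $1/N$ of degree at most $|\alpha|$, with constant term $\sigma(u^\alpha)$.

We extrapolate it to $1/N=0$ from the values $N_i=K(D+i)$, $0\le i\le D$. By Lagrange's formula, the fully symmetric rule
$$\omega=\sum_{i=0}^Dc_i\,\omega_{N_i},\qquad c_i=\frac{(-1)^{D-i}(D+i)^D}{i!\,(D-i)!},$$
satisfies $\omega(u^\alpha)=\sigma(u^\alpha)$ for $|\alpha|\le D$. Moreover, $\sum_i|c_i|\le(4D)^D/D!\le(4\mathrm e)^D$.

*Step 2: its higher moments.* By (2.5), $\sigma(u^\beta)\le\beta!\,(2/d)^{|\beta|}$. The number $l!\,S(r,l)$ of surjections from $r$ elements onto $l$ elements is at most $r!\binom{r-1}{l-1}$. Thus, for $r\ge1$ and $0<\delta\le1$,
$$\sum_l l!\,S(r,l)\,\delta^l\le2^rr!\,\delta .$$
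Apply this in (4.3) with $\delta=2N_i/d\le4KD/d\le1$. If $|\alpha|=D$ and $\alpha$ has $t$ non-zero entries, we obtain
$$|\omega|(u^\alpha)\le\Big(\frac{8\mathrm e}{KD}\Big)^D\alpha!\,\Big(\frac{4KD}d\Big)^t .$$

There are $\binom dt\binom{D-1}{t-1}$ such $\alpha$, and $\binom dt(4KD/d)^{2t}\le D^t/t!\le \mathrm e^D$. Using (2.4), $\alpha!^2\le(2\alpha)!$ and $(2D)!\le(2D)^{2D}$, we get
$$I_D(|\omega|)\le(16\mathrm e/K)^{2D}(2\mathrm e)^D\le K^{-D}\le(m/d)^m .$$
For $m\le j\le D$ we have $I_j(\omega)=\sigma_j\le\sigma_m$. Consequently
$$I_j(\omega)\le(m/d)^m\qquad\text{for all }j\ge m. \tag{4.4}$$

*Step 3: making the nodes sparse.* In the definition of each $\omega_{N_i}$, replace the point mass at $a$ by the measure $\eta_a$ of Lemma 4.1. Form the same linear combination, and average it over all permutations of the coordinates. The result is a fully symmetric rule $\nu$ on $\Theta_m$ with total variation
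$$V\le(4\mathrm e)^D\exp\big(Cm\log^2(2KD/m)\big)\le\exp(CmL^{2/3}).$$
Since $\omega$ is permutation invariant, $\nu(u^\alpha)=\omega(u^\alpha)$ whenever $\alpha$ has fewer than $m$ non-zero entries, however large $|\alpha|$ is. In particular, $\nu$ has total weight one and $I_j(\nu)=\sigma_j$ for $j<m$.

*Step 4: the remaining moments.* Let $j\ge m$ and split the sum (2.4) for $I_j(\nu)$. The terms in which $\alpha$ has fewer than $m$ non-zero entries contribute at most $I_j(\omega)$. The other terms contribute $\iint H\,d\nu\,d\nu$, where
$$H(x,x')=\sum_{\substack{|\alpha|=j\\ \#\operatorname{supp}\alpha\ge m}}\frac{(2j)!}{(2\alpha)!}\,x^{2\alpha}x'^{2\alpha}.$$
On the sphere, $0\le H\le(\sum_i|x_ix_i'|)^{2j}\le1$. Also $H=0$ unless the supports of $x$ and $x'$ share at least $m$ coordinates.

For two $(2m-1)$-sparse points, one of them permuted uniformly at random, such an overlap has probability at most $\binom{2m-1}m(2m/d)^m\le(8m/d)^m$. As $|\nu|$ is permutation invariant,
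$$I_j(\nu)\le I_j(\omega)+V^2(8m/d)^m .$$
Together with (4.4), this proves the proposition. ∎

### 4.3. Selection of the radii

Let $\rho$ be the law of $v$ under $\mu$. For $\mu=\gamma$, let $R$ be the $m$-point Gaussian rule for $\rho$, which is a generalised Gauss–Laguerre rule. For $\mu=\sigma$, let $R=\rho=\delta_1$. Our node set is
$$\mathcal X_m=\{\sqrt v\,\theta:\ v\text{ is a node of }R,\ \theta\in\Theta_m\}.$$

**Theorem 4.3.** Let $\mu=\gamma$ or $\mu=\sigma$, and let $L=\log(d/m)\ge L_0$. The set $\mathcal X_m$ is a union of at most $\exp(CmL^{1/3})$ fully symmetric sets and has at most $(d/m)^{2m-1}\exp(CmL^{1/3})$ points. For every mixture kernel, the kernel quadrature rule on $\mathcal X_m$ satisfies
$$e(Q_k)^2\le(m/d)^m\exp(CmL^{2/3}).$$

*Proof.* The counts follow from Section 4.2. For the error, it suffices to bound $\|\mu-Q\|_\tau^2$ uniformly in $\tau$, where $Q=R\otimes\nu$ and $\nu$ is given by Proposition 4.2.

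Write $\phi_j(v)=\psi_j(\tau v)$. The kernel mean is radial, so $Q$ and $R\otimes\sigma$ assign it the same value. By (2.1) and (2.6),
$$\|\mu-Q\|_\tau^2=\sum_{j\ge0}\sigma_j\,\big[(\rho-R)(\phi_j)\big]^2+\sum_{j\ge m}\big(I_j(\nu)-\sigma_j\big)R(\phi_j)^2 .$$
Both $\rho$ and $R$ are probability measures, and $\sum_j\phi_j^2\le1$. Hence
$$\|\mu-Q\|_\tau^2\le\sum_{j<m}\big[(\rho-R)(\phi_j)\big]^2+4\sigma_m+\sup_{j\ge m}I_j(\nu). \tag{4.5}$$
The last two terms obey the required bound, and the sum vanishes if $\mu=\sigma$.

Let $\mu=\gamma$ and $j<m$. On the complex disc $|z-1|\le1/2$ we have $|z|\le2\operatorname{Re}z$, so $|\phi_j(z)|\le2^j\phi_j(\operatorname{Re}z)\le2^m$. The $i$th Taylor coefficient of $\phi_j$ at $1$ is thus at most $2^{m+i}$ in modulus. If $T$ is the Taylor polynomial of degree $2m-1$, then
$$|\phi_j(v)-T(v)|\le C^m(v-1)^{2m}\qquad\text{for all }v\ge0 .$$
For $|v-1|\le1/4$ this follows by summing the tail of the series. For the other $v$ it follows from $|\phi_j|\le1$ by bounding $T$ term by term.

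The Gaussian rule integrates $T$ exactly and underestimates the integral of $(v-1)^{2m}$. Therefore
$$|(\rho-R)(\phi_j)|\le2C^m\rho\big((v-1)^{2m}\big).$$
Under $\gamma$, the variable $Y=d(v-1)$ is a centred $\chi^2_d$ variable, so $\mathbb E\,\mathrm e^{tY}\le \mathrm e^{2dt^2}$ for $|t|\le1/4$. Taking $t=\frac14\sqrt{m/d}$ in $Y^{2m}\le(2m)!\,t^{-2m}\cosh(tY)$ gives $\rho((v-1)^{2m})\le(Cm/d)^m$. The sum in (4.5) is thus at most $C^m(m/d)^{2m}$. ∎

### 4.4. Convergence analysis

Let $\Lambda(m)=m\log(d/m)$, with $\Lambda(0)=0$. For integers $m\le d/\mathrm e$ this function increases in steps of at most $\log d$, and $\Lambda(m)\ge m$.

*Proof of Theorem 3.1.* Fix $0<\varepsilon<1/2$ and let $j=\lceil\varepsilon\log n\rceil$. Then $d/j\to\infty$, so (2.5) gives $4n\sigma_j\le1$ for large $d$. By Proposition 3.4 and (2.3), $n^{-1-O(\varepsilon)}\le e_n^2\le n^{-1}$. Since $\varepsilon$ is arbitrary, $e_n=n^{-1/2+o(1)}$.

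(i) Since $\log d=o(\log n)$ and $\log n=o(d)$, there are integers $m_\pm\le d/\mathrm e$ with
$$\Lambda(m_\pm)=\big(\tfrac12\pm\varepsilon+o(1)\big)\log n .$$
They satisfy $d/m_\pm\to\infty$, and hence $m_\pm=o(\log n)$.

Theorem 4.3 with $m=m_-$ gives a fully symmetric rule with at most $n^{1-2\varepsilon+o(1)}$ nodes and squared error at most $n^{-1/2+\varepsilon+o(1)}$.

For $m=m_+$ we have $\binom d{2m+1}\ge(d/3m)^{2m}=n^{1+2\varepsilon+o(1)}$. So (2.2) holds with $s=2m$ for large $d$. Theorem 3.3 and $\binom dm\le(\mathrm ed/m)^m$ give $(e_n^{\rm FS})^2\ge n^{-1/2-\varepsilon-o(1)}$. Letting $\varepsilon\to0$ proves (i).

(ii) Now $m$ is fixed. For large $d$ we have $\#\mathcal X_m\le d^{2m-1+o(1)}\le n$, and (2.2) holds with $s=2m$. Theorems 3.3 and 4.3 give $(e_n^{\rm FS})^2=d^{-m+o(1)}$. ∎

### 4.5. Symmetrising an arbitrary rule

With other length-scales or measures, the best rule may be far more accurate than Monte Carlo. The next theorem covers these cases too.

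**Theorem 4.4.** For all $n\ge1$ and $d\ge2$ there is a number $N(n,d)$ with the following property. For every rule $Q$ whose $n$ nodes have $M$ distinct norms, there is a fully symmetric rule $Q'$ with at most $M\,N(n,d)$ nodes such that
$$e(Q')\le e(Q)$$
for every mixture kernel and every spherically symmetric probability measure. One can take $N(n,d)\le(dn)^C$ always, and $N(n,d)\le(dn)^{2+o(1)}$ when $d\to\infty$ with $\log n=o(d)$.

*Proof.* Suppose that $\nu$ is a fully symmetric rule on the sphere with total weight one and
$$I_j(\nu)\le\max\{1/n,\sigma_j\}\qquad\text{for all }j\ge0. \tag{4.6}$$
Write the nodes of $Q$ as $\sqrt{v_i}\,\theta_i$ with unit vectors $\theta_i$. Set $R=\sum_iw_i\delta_{v_i}$ and $Q'=R\otimes\nu$.

Expand $\mathrm e^{2\tau x\cdot x'}$ in $\|Q\|_\tau^2$. The terms of odd degree are non-negative. To the term of degree $2j$ apply Lemma 2.2 with $c_i=w_i\psi_j(\tau v_i)$. By (2.6) and (4.6), this gives $\|Q\|_\tau\ge\|Q'\|_\tau$ for every $\tau$. Since $k_\mu$ is radial, $Q'(k_\mu)=Q(k_\mu)$. Now (2.1) gives $e(Q')\le e(Q)$. It remains to satisfy (4.6) with few nodes.

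*Small $n$.* Fix $0<\varepsilon\le1/2$. By Proposition 4.2 and (4.2), there is $\delta=\delta(\varepsilon)\in(0,1/\mathrm e)$ such that each $1\le m\le\delta d$ gives a rule with at most $\mathrm e^{(2+\varepsilon)\Lambda(m)}$ nodes and
$$I_j(\nu)\le\max\{\mathrm e^{-(1-\varepsilon)\Lambda(m)},\sigma_j\}.$$
If some such $m$ has $(1-\varepsilon)\Lambda(m)\ge\log n$, take the least one. Then (4.6) holds and $\Lambda(m)\le\log n/(1-\varepsilon)+\log d$. The number of nodes is thus at most $(dn)^{(2+\varepsilon)/(1-\varepsilon)}$. This proves the bound $(dn)^{2+o(1)}$.

If no such $m$ exists for $\varepsilon=1/2$, then either $d$ is bounded or $\log n\ge cd$. In both cases a rule with $C^dn^4$ nodes suffices.

*Large $n$.* We use Smolyak's construction [15], with new parameters $K=\lceil64^4n^{4/d}\rceil$ and $D=Kd$. For $l\ge0$, let $U_l$ be the $(l+1)K$-point Gauss–Hermite rule for $\mathcal N(0,1)$. Put $\Delta_0=U_0$ and $\Delta_l=U_l-U_{l-1}$ for $l\ge1$. Since $\Delta_l(y^{2a})=0$ for $a<lK$, the fully symmetric rule
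$$U=\sum_{l_1+\dots+l_d\le d}\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d}$$
is exact for every $u^\alpha$ with $|\alpha|=D$. It is a signed sum of at most $2^d\binom{2d}d\le8^d$ product rules, each with at most $(2K)^d$ nodes. Define
$$\nu(f)=\frac{U\big(\|x\|^{2D}f(x/\|x\|)\big)}{\mathbb E\|Z\|^{2D}},\qquad Z\sim\mathcal N(0,I),$$
where the integrand is zero at the origin. This rule has at most $(16K)^d\le C^dn^4$ nodes.

We have $\nu(u^\alpha)=\sigma(u^\alpha)$ for $|\alpha|=D$, and hence for $|\alpha|\le D$ because $\sum_iu_i=1$ on the sphere. This gives (4.6) for $j\le D$.

Gauss–Hermite rules have positive weights and never overestimate even moments. So $|\nu|(u^\alpha)\le8^d\sigma(u^\alpha)$ for $|\alpha|=D$, and (2.4) gives $I_j(\nu)\le64^d\sigma_D$ for $j\ge D$. Finally,
$$\sigma_D\le\exp\Big(-\sum_{i=0}^{D-1}\frac{d-1}{2i+d}\Big)\le(1+2K)^{-(d-1)/2}\le K^{-d/4}\le\frac{64^{-d}}n .$$
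Thus (4.6) holds for all $j$. ∎

**Remark 4.5.** The exponent $2$ cannot be lowered. This follows by applying the theorem to Monte Carlo rules on the sphere, where $M=1$, and comparing with Theorem 3.1(i). Since always $M\le n$, the theorem also settles a tractability question. Consider any family of problems with mixture kernels and spherically symmetric measures. If absolute or relative error $\varepsilon$ can be reached with a number of nodes polynomial in $d$ and $1/\varepsilon$, then the same is true for fully symmetric rules.

## 5. Examples and computational aspects

We now relate the results to the algorithm and the node sets of [8].

### 5.1. Computing the weights

For $J$ fully symmetric sets with $n$ nodes in total, the algorithm of [8] uses $Jn$ kernel evaluations, $J$ values of the kernel mean, and one $J\times J$ linear system. The sets $\mathcal X_m$ used for Theorem 3.1 have $mL=O(\log n)$ and $L\to\infty$. Hence
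$$J\le\exp(CmL^{1/3})=n^{o(1)}.$$
The optimal symmetric rate is therefore reached, with exact weights, using $n^{1+o(1)}$ kernel evaluations. The nodes do not depend on the kernel or its length-scale.

### 5.2. Example 1: Sparse grids

A sparse grid of level $q$ whose coarsest univariate set is $\{0\}$ has $q$-sparse nodes. Under the hypotheses of Theorem 3.3, and for fixed $q\ge1$, its error is at least of order $d^{-\lceil q/2\rceil/2}$. This holds for every choice of univariate nodes and of weights. Monte Carlo with the same number of nodes, which is of order $d^q$, has error $O(d^{-q/2})$.

The Gauss–Hermite sparse grids of [8] fall short even of this bound. Fix the level and scale the grid by $d^{-1/2}$ to suit $\gamma$. For large $d$, the squared norms of the nodes take a fixed number $M$ of values $v_i=O(1/d)$. The function
$$f=g_M(v)\prod_{i=1}^M(v-v_i)$$
vanishes on the grid, and $\gamma(f)\to g_M(1)>0$. Under Assumption 2.1, Lemma 3.2 shows that the worst-case error stays bounded away from zero as $d\to\infty$.

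### 5.3. Example 2: Non-negative weights

The negative weights in Section 4 cannot be avoided.

**Proposition 5.1.** Suppose that Assumption 2.1 holds and $\mu=\gamma$. If $2\le n\le2^{cd}$, then every fully symmetric rule with at most $n$ nodes and non-negative weights satisfies
$$e(Q)\ge\frac c{\sqrt d\,\log n}.$$

*Proof.* Every node has at most $s=\log_2n$ non-zero coordinates. By Cauchy–Schwarz, the function $f=g_2(v)(v^2-s\sum_iu_i^2)$ is non-positive at the nodes, so $Q(f)\le0$. On the other hand,
$$\gamma(f)\ge\gamma\big(v^2g_2(v)\big)-3s/d,$$
which is bounded below by a positive constant if $s/d$ is small enough. Since $|\sum_iu_i^2|_2^2\le d$, Lemma 3.2 gives $\gamma(f)-Q(f)\le C(1+s\sqrt d)\,e(Q)$. ∎

For a Matérn kernel and $\mu=\gamma$, reaching the error $d^{-0.9}$ thus takes $d^{1.8+o(1)}$ unrestricted nodes and $d^{3+o(1)}$ fully symmetric nodes. With full symmetry and non-negative weights it takes at least $\exp(cd^{0.4})$ nodes.

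## 6. Conclusions and discussion

We determined the cost of full symmetry for Gaussian and spherical integration with Matérn-type kernels, at the natural length-scale and for subexponential node budgets. Once the budget is superpolynomial, symmetry halves the exponent of convergence, and no choice of generators or weights avoids this. For all mixture kernels and spherically symmetric measures the loss is at most polynomial.

These results make the trade-off discussed in [8] quantitative. In the regime of Theorem 3.1(i), error $\varepsilon$ requires $\varepsilon^{-4+o(1)}$ integrand evaluations with full symmetry and $\varepsilon^{-2+o(1)}$ without it. In return, the symmetric rule delivers the exact posterior mean and variance in time almost linear in its number of nodes. Our constants have not been optimised. In particular $L_0$ is large, so Theorem 4.3 gives no useful guarantee in moderate dimensions.

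The following questions remain open here.

- For the cube we have only the lower bound of Theorem 3.3. Requiring the nodes to lie inside the cube may raise the price.
- The lower bounds use a continuum of length-scales in the mixture. They do not cover the Gaussian kernel or finite sums of Gaussian kernels.
- We have not determined the exact exponent when $\log n$ is proportional to $d$.
- A smaller symmetry group might retain both the rate $n^{-1/2}$ and a small number of distinct weights.
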